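# Latent Variable Representation of Linear MDPs: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent variable models make linear Markov decision processes (MDPs) practical, because they are easy to sample and can be trained variationally. It has been unknown how large such a model must be to stand in for a general linear MDP. We determine the number of latent bits, up to logarithmic factors, at every small fixed accuracy. Every transition operator of rank $d$ is within $\varepsilon$ in total variation, uniformly over state-action pairs, of a model with $\exp(\tilde O(\sqrt d/\varepsilon))$ latent states. Some operators of rank $d$ need $\exp(\Omega(\sqrt d))$ latent states at constant accuracy, and continuous latent spaces do not help under the standard kernel conditions. For high accuracy, $\exp(\tilde O(d^{2/3}))$ states suffice, with an exponent polylogarithmic in $1/\varepsilon$. The upper bounds are log-rank theorems for arbitrary nonnegative real matrices. To our knowledge, they are the first to improve on the covering bound $(1/\varepsilon)^{O(d)}$.

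## 1 Introduction

Reinforcement learning (RL) in large state spaces needs structure in the dynamics. The best understood structure is the linear, or low-rank, MDP, whose transition operator factors through $\mathbb R^d$ (Jin et al., 2020). Such MDPs can be learned from polynomially many samples even when the features are unknown (Agarwal et al., 2020; Uehara et al., 2022). However, the two factors may have entries of either sign. It is hard to parameterize them so that their product is a probability distribution, and hard to sample from the result.

Model-based RL in practice uses latent variable models instead (Hafner et al., 2019). An encoder maps a state-action pair to a random code, and a decoder maps the code to a random next state. Ren et al. (2023) built their LV-Rep algorithm on the fact that such a model is a linear MDP whose factors are distributions. This gives a tractable training objective together with provable exploration.

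The converse direction is not understood. Agarwal et al. (2020) gave a linear MDP whose *exact* latent variable representations are all exponentially large. Ren et al. (2023) answered that the number of latent states may be the wrong measure, since their guarantees extend to infinite latent spaces under kernel conditions. They left the right measure of representation complexity open. Moreover, learning only needs an approximate model. For approximate models we know of no general construction better than covering the possible next-state distributions, which uses a code of order $d\log(1/\varepsilon)$ bits. We therefore ask:

> *How large must a latent variable model be to approximate **every** linear MDP of rank $d$?*

The answer is $\tilde\Theta(\sqrt d)$ bits at any small fixed accuracy. Our contributions are as follows.

- We construct a latent variable model from any low-rank operator by minimizing one potential function (Section 3).
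- We prove that $\tilde O(\sqrt d/\varepsilon)$ bits always suffice, and that $d^{2/3}\,\mathrm{polylog}(d/\varepsilon)$ bits suffice at every accuracy (Theorem 1). We assume nothing beyond the rank.
- We give an explicit MDP that needs $\Omega(\sqrt d)$ bits at constant accuracy, even on average over its stationary distribution (Theorem 2).
- We show that the kernel complexity measure of Ren et al. (2023) is polynomially equivalent to the number of latent states, so it obeys the same law (Theorem 3).

These are results about representation. We do not claim that the construction is computationally efficient.

## 2 Preliminaries

This section fixes notation. Standard facts used in the proofs are collected in Appendix A. Logarithms are natural, and $c,C$ denote positive absolute constants that may change from line to line.

### 2.1 Markov Decision Processes

A discounted MDP has a measurable state space $\mathcal S$, an action space $\mathcal A$, a transition operator $T:\mathcal S\times\mathcal A\to\Delta(\mathcal S)$, a reward $r$ with values in $[0,1]$, a discount $\gamma\in(0,1)$ and an initial distribution. We write $V^\pi_{T,r}$ for the value of a policy $\pi$, and abbreviate $x=(s,a)$ and $y=s'$.

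The total variation norm is $\|\cdot\|_1$, so two distributions are at distance at most 2. The simulation lemma gives, for all $\pi$ and $r$,

$$|V^\pi_{T,r}-V^\pi_{\hat T,r}|\le(1-\gamma)^{-2}\sup_x\|T(\cdot|x)-\hat T(\cdot|x)\|_1. \tag{1}$$

### 2.2 Linear MDP

**Definition 1 (Linear MDP).** An operator $T$ has *rank at most $d$* if the measures $T(\cdot|x)$ span a space of dimension at most $d$. Equivalently, $T(\cdot|x)=\langle\phi(x),\mu(\cdot)\rangle$ for some $\phi(x)\in\mathbb R^d$ and a vector $\mu$ of $d$ signed measures.

We impose no normalization on $\phi$ or $\mu$.

## 3 Linear MDPs as Latent Variable Models

A latent variable model consists of a latent space $\mathcal Z$, an encoder $p(z|x)$ and a decoder $p(y|z)$. It defines the operator $\hat T(\cdot|x)=\int p(\cdot|z)\,p(dz|x)$.

**Definition 2 (Latent complexity).** $N_\varepsilon(T)$ is the smallest $|\mathcal Z|$ of a latent variable model with $\sup_x\|T(\cdot|x)-\hat T(\cdot|x)\|_1\le\varepsilon$. $N(d,\varepsilon)$ is the supremum of $N_\varepsilon(T)$ over all operators of rank at most $d$, on all spaces.

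**Connection to Agarwal et al. (2020).** On finite spaces, $N_0(T)$ is the nonnegative rank $\operatorname{rank}_+T$, the least number of nonnegative rank-one matrices that sum to $T$. Agarwal et al. use the matching polytope (Rothvoss, 2017) to obtain $N_0(T)\ge2^{\Omega(\sqrt d)}$. Their statement concerns exact equality and gives no upper bound.

### 3.1 Constructing the Latent Variable

It is enough to approximate a finite joint distribution $P(x,y)$ of rank at most $d$ in entrywise $\ell_1$ norm (Lemma 13). Let $p_0,q_0$ be its marginals, and let

$$f(x,y)=\frac{P(x,y)}{p_0(x)q_0(y)}.$$Then $f\ge0$ and $\operatorname{rank}f\le d$.

**Cells.** A *cell* is a pair $(p,q)$ of distributions on $x$ and $y$. We define

$$M(p,q)=\big(\sqrt{p(x)}\,f(x,y)\sqrt{q(y)}\big)_{x,y},\qquad L(p,q)=\|M(p,q)\|_*,\qquad \bar f(p,q)=\mathbb E_{p\otimes q}f,$$

where $\|\cdot\|_*$ is the trace norm. A *decomposition* is a finite mixture $p_0\otimes q_0=\sum_w\omega_w\,p_w\otimes q_w$. It splits $P$ as

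$$P(x,y)=\sum_w\omega_w\,p_w(x)q_w(y)f(x,y). \tag{2}$$

If $f$ is nearly of rank one in each cell, the index $w$ can serve as the latent variable.

**The Potential.** For a small $\beta>0$, we choose a decomposition that minimizes

$$\Phi=\sum_w\omega_w^{1-\beta}L(p_w,q_w). \tag{3}$$

Splitting a cell can lower the average trace norm, and the exponent $1-\beta$ charges for each split. At a minimizer no split is profitable, so the spectrum of a cell changes little when the cell is reweighted.

Nonnegativity supplies the opposite effect. A large singular value of the centered matrix lets us lower the mean of $f$ by reweighting. The mean cannot fall below zero, so some reweighting of bounded cost removes all but two of the large singular values. The two facts are compatible only if the cell was nearly of rank one already.

**The Complete Algorithm.** Algorithm 1 gives the construction behind the square-root bound. For high accuracy, we replace Line 4 by an average of random sketches of $f$ (Appendix B.3).

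> **Algorithm 1: Latent variable model from a low-rank distribution**
>
> 1. **Input:** a joint distribution $P$ of rank at most $d$, and an accuracy $\varepsilon$. Set $\beta=c\varepsilon/\sqrt{d\log d}$.
> 2. Choose a decomposition that minimizes (3).
> 3. Discard the cells with $\omega_w<(\varepsilon/2d)^{1/\beta}$.
> 4. In each remaining cell, replace $f$ by its leading singular term $h_w$, chosen to be nonnegative.
> 5. **Return** $\hat P(x,y)=\sum_w\omega_w\,p_w(x)q_w(y)h_w(x,y)$.

## 4 Theoretical Analysis

We state the upper bound, then the lower bound, and then their consequences. All proofs are in Appendix B.

**Theorem 1 (Upper Bound).** *For all $d\ge2$ and $\varepsilon\in(0,1/2]$,*

$$\log N(d,\varepsilon)\le C\min\left\{\frac{\sqrt{d\log d}}{\varepsilon}\log\frac d\varepsilon,\;\; d^{2/3}\log^{4/3}\frac d\varepsilon\right\}.$$

*Remark 1.* The encoder must be random. The operator whose rows are all distributions on $d$ states has rank $d$. A deterministic encoder for it must cover the simplex, which takes $\Omega(d)$ bits at small constant accuracy.

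For the lower bound, let $n=\lfloor\sqrt d\rfloor$ and $\mathcal S=\{-1,1\}^n$, with a single action. Define

$$T_d(y|x)=\frac{2^{-n}}5\left(2+\frac{\langle x,y\rangle}{\sqrt n}\right)^2. \tag{4}$$

This operator is doubly stochastic. For $n\ge2$ its rank is at most $1+n+\binom n2\le d$.

**Theorem 2 (Lower Bound).** *There are absolute constants $\varepsilon_0,c>0$ such that the following holds for all large $d$. Let $x$ be uniform. Suppose a latent variable model, on any latent space, satisfies $\mathbb E_x\|T_d(\cdot|x)-\hat T(\cdot|x)\|_1\le\varepsilon_0$. Then, under this model,*

$$\max\{I(x;z),\,I(z;y)\}\ge c\sqrt d.$$

*In particular, $\log|\mathcal Z|\ge c\sqrt d$.*

*Remark 2.* For each fixed $\varepsilon\le\varepsilon_0$, the two theorems give

$$c\sqrt d\;\le\;\log N(d,\varepsilon)\;\le\;O_\varepsilon(\sqrt d\log^{3/2}d).$$

For $\varepsilon=1/\mathrm{poly}(d)$, they place the exponent of $d$ between $1/2$ and $2/3$. We do not determine it in that regime.

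We next consider infinite latent spaces. The following are the normalization and trace conditions of Ren et al. (2023). We write $\Gamma$ for their constant $C$.

**Assumption 1 (Kernel Conditions).** *There are a measure $\mu$ on $\mathcal Z$ and a measurable kernel $k$, with separable reproducing kernel Hilbert space $\mathcal H_k$, such that:*

- *$\int k(z,z)\,d\mu\le1$;*
- *each encoder $p(\cdot|x)$ has a $\mu$-density with $\mathcal H_k$-norm at most 1;*
- *for every $g$ with $\|g\|_\infty\le1$, the function $z\mapsto\int g(y)\,p(dy|z)$ has $\mathcal H_k$-norm at most $\Gamma$.*

**Theorem 3 (Kernel Complexity Is Latent Complexity).** *If $\hat T$ satisfies Assumption 1, then $N_\varepsilon(\hat T)\le\lceil4\Gamma^2/\varepsilon^2\rceil$. Conversely, every model with $N$ latent states has a representation that satisfies Assumption 1 with $\Gamma=N^{3/2}$.*

*Remark 3.* By Theorems 2 and 3, every model within $\varepsilon_0/2$ of $T_d$ has $\Gamma\ge\exp(\Omega(\sqrt d))$, whatever the kernel and its eigenvalue decay. The sample complexity bounds of Ren et al. (2023) grow at least linearly in $\Gamma$. Hence no choice of kernel makes those bounds polynomial for all linear MDPs.

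The results also describe variational training. For a variational posterior $q(z|x,y)$, define the *likelihood gap* at $x$ as the expected true log-likelihood minus the expected evidence lower bound, with $y\sim T(\cdot|x)$. The gap is at least $\mathrm{KL}(T(\cdot|x)\|\hat T(\cdot|x))$, with equality for the exact posterior.

**Corollary 4 (Values and Variational Learning).** *Let $T$ have rank at most $d$, where $d\ge2$, and let $\varepsilon\le1/2$.*

1. *A single model with $\log|\mathcal Z|\le Cd^{2/3}\log^{4/3}\frac{d}{\varepsilon(1-\gamma)}$ gives the value of every policy, for every reward, to within $\varepsilon$.*
2. *A model with $\log|\mathcal Z|\le C\varepsilon^{-1}\sqrt d\log^{5/2}(d/\varepsilon)$ has likelihood gap at most $\varepsilon$ at every $x$.*
3. *For $T_d$ with $d$ large, every model with $\log|\mathcal Z|<c\sqrt d$ has average likelihood gap at least $\varepsilon_0^2/2$, for every variational posterior.*

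## 5 Related Work

Early guarantees for low-rank MDPs were often stronger in the latent variable case (Agarwal et al., 2020; Modi et al., 2024). Later algorithms treat signed factorizations directly through optimization oracles (Uehara et al., 2022; Mhammedi et al., 2023; Huang et al., 2026). Duan et al. (2018) give numerical methods for approximating a Markov chain by one of low nonnegative rank. These works do not bound the latent size needed for a given rank.

The closest mathematical results concern the log-rank conjecture. A Boolean matrix of rank $d$ has communication complexity $O(\sqrt d\log d)$ (Lovett, 2016), and in fact $O(\sqrt d)$ (Sudakov and Tomon, 2023). These proofs find a large, exactly monochromatic rectangle and then apply the rank-halving recursion of Nisan and Wigderson (1995). A real matrix need not have such a rectangle.

Barak, Kothari and Steurer (2017) proved a real-valued analogue that finds *one* reweighting, of entropy cost about $\sqrt d$, under which a matrix is nearly of rank one. Such a piece may carry exponentially little mass, and removing it does not preserve the hypotheses. Theorem 1 covers almost all of the mass by such pieces.

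Our proof borrows several ideas. Lemma 8 is an entropic form of the density increment used in the papers above. A spectral norm serves as a progress measure for Boolean functions in Tsang et al. (2013). Decompositions of measures at small entropy cost are studied by Eldan (2020). The high-accuracy bound uses the view of nonnegative factorizations as unbiased nonnegative estimators (Faenza et al., 2015). Theorem 3 uses standard random kernel quadrature, as in Bach (2017).

The logarithm of the approximate nonnegative rank of a distribution is the shared randomness that two parties need to sample it (Wyner, 1975; Jain et al., 2013). Our results show that the worst case of this quantity at rank $d$ is $\tilde\Theta(\sqrt d)$. Superpolynomial gaps between approximate rank and approximate nonnegative rank were known from Ambainis et al. (2003) and Chattopadhyay et al. (2020).

Our lower bound rests on the anti-concentration phenomenon behind the Gap-Hamming problem (Chakrabarti and Regev, 2012). Montanaro (2019) proved a linear communication lower bound for a related sampling task with squared inner products. We need a nearly sharp variance estimate, which we prove directly.

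## 6 Conclusion

At small fixed accuracy, a stochastic code of $\tilde\Theta(\sqrt d)$ bits is necessary and sufficient to represent all linear MDPs of rank $d$. This is far shorter than the feature vector. It is also far longer than the $O(\log d)$ bits that a polynomial number of latent states would provide, and kernel latent spaces do not change this. Two questions remain: whether the exponent $1/2$ persists at polynomially small error, and whether the model can be computed in time polynomial in its size.

## A Technical Backgrounds

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. Besides the inequalities of Pinsker and Fano, we use four standard facts. See Vershynin (2018) for the first and the last.

**(F1) Nets.** For $\eta\le1$, an $\eta$-separated subset of the unit ball of an $r$-dimensional normed space has at most $(3/\eta)^r$ points.

**(F2) Trace norm.** We have $\|MN\|_*\le\|M\|_F\|N\|_F$. For positive semidefinite $A$ and $\Sigma$,

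$$\min_{O\text{ orthogonal}}\|A^{1/2}O-\Sigma^{1/2}\|_F^2=\operatorname{tr}A+\operatorname{tr}\Sigma-2\|A^{1/2}\Sigma^{1/2}\|_*.$$

**(F3) Entropy.** On a finite set, $\log\mathbb E_pe^g=\max_{p'}\{\mathbb E_{p'}g-\mathrm{KL}(p'\|p)\}$, and the unique maximizer is $p'\propto pe^g$. If $p=\sum_w\omega_wp_w$, then

$$\sum_w\omega_w\mathrm{KL}(p_w\|\nu)=\mathrm{KL}(p\|\nu)+\sum_w\omega_w\mathrm{KL}(p_w\|p).$$

**(F4) Bernstein's inequality.** For independent standard Gaussian vectors $\xi_1,\dots,\xi_m$ and $\eta\in(0,1]$,

$$\Pr\left(\Big|\frac1m\sum_i\langle u,\xi_i\rangle\langle v,\xi_i\rangle-\langle u,v\rangle\Big|>\eta|u||v|\right)\le2e^{-cm\eta^2}.$$

## B Main Proof

By Lemma 13, Theorem 1 follows from its matrix form.

**Theorem 5 (Upper Bound, Matrix Form).** *Let $d\ge2$ and $\varepsilon\in(0,1/2]$. Let $P$ be a finite nonnegative matrix of rank at most $d$ whose entries sum to one. There is a nonnegative matrix $\hat P$ with $\sum_{x,y}|P(x,y)-\hat P(x,y)|\le\varepsilon$ such that $\log\operatorname{rank}_+\hat P$ satisfies the bound of Theorem 1.*

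### B.1 Technical Conditions

Delete the zero rows and columns of $P$, and use the notation of Section 3.1. Assume

$$1/d\le\beta\le c_1/\sqrt d, \tag{5}$$

where $c_1\le1/4$ is a small absolute constant fixed in Lemma 9. Fix a decomposition that minimizes (3). One exists by Lemma 11.

Cauchy–Schwarz gives $|\mathbb E_P\,g(x)h(y)|\le\|g\|_{L_2(p_0)}\|h\|_{L_2(q_0)}$. So every singular value of $M(p_0,q_0)$ is at most 1. Comparing with the decomposition that has one cell, we obtain

$$\sum_w\omega_w^{1-\beta}L(p_w,q_w)\le d. \tag{6}$$

**Notation.** In Appendix B.2 we fix one cell $(p,q)$ of positive weight and restrict $x,y$ to its supports. We write $L=L(p,q)$ and $\bar f=\bar f(p,q)$. We assume $L>0$, since otherwise $f$ vanishes on the cell.

Let $\sigma_1\ge\dots\ge\sigma_r>0$ be the nonzero singular values of $M(p,q)$, where $r\le d$. Put $\sigma_j=0$ for $j>r$, and $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$. Note that $\bar f\le\sigma_1\le L=\operatorname{tr}\Sigma$.

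The singular value decomposition gives vectors $u(x),v(y)\in\mathbb R^r$ with

$$f(x,y)=\langle u(x),v(y)\rangle,\qquad\mathbb E_p\,uu^\top=\mathbb E_q\,vv^\top=\Sigma.$$

Since $f\ge0$, Perron–Frobenius lets us take $u_1,v_1\ge0$. We write $u_\perp,v_\perp$ for the remaining coordinates.

For distributions $p',q'$ on the supports, put $A(p')=\mathbb E_{p'}uu^\top$ and $B(q')=\mathbb E_{q'}vv^\top$. Then $M(p',q')$ has the same nonzero singular values as $A(p')^{1/2}B(q')^{1/2}$. In particular,

$$L(p',q)\le\sqrt{L\operatorname{tr}A(p')}\le\tfrac12\big(L+\operatorname{tr}A(p')\big). \tag{7}$$

Finally, set $\lambda=25\beta L$.

### B.2 Proof that Minimizing Cells Are Nearly of Rank One

Lemmas 6 and 7 are stated for $p$ and $u$. By symmetry, they also hold for $q$ and $v$.

**Lemma 6 (Stability).** *Let $1\le t\le1/\beta$, and let $p'$ be a distribution with $p'\le e^tp$ pointwise. Then some orthogonal matrix $O$ satisfies*

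$$\|A(p')^{1/2}O-\Sigma^{1/2}\|_F^2\le\lambda t.$$

*Proof.* Put $\delta=e^{-t}$ and write $p=\delta p'+(1-\delta)p''$, where $p''$ is a distribution. Let $\alpha=\operatorname{tr}A(p')$, $L'=L(p',q)$ and $L''=L(p'',q)$. Splitting the cell into $(p',q)$ and $(p'',q)$ cannot lower $\Phi$, so

$$L\le\delta^{1-\beta}L'+(1-\delta)^{1-\beta}L''.$$

We have $(1-\delta)\operatorname{tr}A(p'')=L-\delta\alpha$. Hence (7) gives

$$(1-\delta)L''\le L-\delta(\alpha+L)/2\le L.$$

Also $(1-\delta)^{-\beta}\le1+2\beta\delta$, because $\delta\le1/2$. Substituting these bounds and dividing by $\delta/2$ yields

$$\alpha+L\le2e^{\beta t}L'+4\beta L. \tag{8}$$

Since $\beta\le1/4$ and $\beta t\le1$, inequalities (7) and (8) give $\alpha\le2eL'\le2e\sqrt{L\alpha}$. Thus $\alpha\le4e^2L$ and $L'\le2eL$. Using (8) again,

$$\alpha+L-2L'\le2(e^{\beta t}-1)L'+4\beta L\le4e(e-1)\beta tL+4\beta L\le25\beta tL.$$

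The claim follows from (F2). ∎

**Lemma 7 (Concentration).** *For every matrix $Q$ with $\|Q\|_{\rm op}\le1$ and every $1\le t\le1/\beta$,*

$$\Pr_{x\sim p}\Big(\big|\,|Qu(x)|-\|Q\Sigma^{1/2}\|_F\big|>\sqrt{\lambda t}\Big)\le2e^{-t}.$$

*Moreover, $\sigma_2\le100\lambda$.*

*Proof.* Suppose one of the two one-sided events has probability at least $e^{-t}$. Let $p'$ be $p$ conditioned on that event, so that $p'\le e^tp$. By Lemma 6,

$$(\mathbb E_{p'}|Qu|^2)^{1/2}=\|QA(p')^{1/2}O\|_F$$

is within $\sqrt{\lambda t}$ of $\|Q\Sigma^{1/2}\|_F$. This contradicts the definition of the event.

For the second claim, assume $r\ge2$. Apply the first claim with $t=2$ to the row vectors $e_1^\top$, $e_2^\top$ and $(e_1+e_2)^\top/\sqrt2$. Since $6e^{-2}<1$, some $x$ satisfies all three bounds.

At this $x$, the first two bounds put $|u_1+u_2|$ within $2\sqrt{2\lambda}$ of one of the numbers $\sqrt{\sigma_1}\pm\sqrt{\sigma_2}$. The third puts it within $2\sqrt\lambda$ of $\sqrt{\sigma_1+\sigma_2}$, which lies in $[\sqrt{\sigma_1},\sqrt{\sigma_1}+\sqrt{\sigma_2}/2]$. Therefore $\sqrt{\sigma_2}/2\le(2\sqrt2+2)\sqrt\lambda\le5\sqrt\lambda$. ∎

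The next lemma is the main use of nonnegativity.

**Lemma 8 (Flattening).** *For every $\tau>0$ there are distributions $p'\le e^{\sigma_1/\tau}p$ and $q'\le e^{\sigma_1/\tau}q$ such that the third singular value of $M(p',q')$ is at most $\tau$.*

*Proof.* Let $(p',q')$ minimize the continuous function

$$J(p',q')=\bar f(p',q')+\tau\,\mathrm{KL}(p'\|p)+\tau\,\mathrm{KL}(q'\|q).$$

The minimum is at most $J(p,q)=\bar f\le\sigma_1$. Put $\rho(x)=\mathbb E_{y\sim q'}f(x,y)\ge0$. By (F3), $p'=pe^{-\rho/\tau}/Z$, where

$$-\tau\log Z=\mathbb E_{p'}\rho+\tau\,\mathrm{KL}(p'\|p)\le\sigma_1.$$

Hence $p'\le e^{\sigma_1/\tau}p$. The same argument applies to $q'$.

Let $g(x)$ and $h(y)$ have mean zero and variance one under $p'$ and $q'$, respectively. The function $\theta\mapsto J(p'(1+\theta g),q'(1\pm\theta h))$ has a minimum at $\theta=0$. Its Taylor coefficient of $\theta^2$ is $\tau\pm\mathbb E_{p'\otimes q'}[fgh]$. Hence $|\mathbb E_{p'\otimes q'}[fgh]|\le\tau$.

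So projecting out $\sqrt{p'}$ on the left of $M(p',q')$ and $\sqrt{q'}$ on the right leaves operator norm at most $\tau$. These projections change the matrix by a term of rank at most two. ∎

**Lemma 9 (Spectrum of a Cell).** *If $c_1$ is small enough, then*

$$L\le C\beta d\,\sigma_1,\qquad\lambda\le C\beta^2d\,\sigma_1,\qquad\sigma_j\le C\beta\sqrt{d/j}\,\sigma_1\quad(j\ge2),\qquad\sigma_1\le3\bar f.$$

*Proof.* We first show that, for all $j\ge2$,

$$\sigma_j\le\max\left\{2\beta\sigma_1,\ \sqrt{300\lambda\sigma_1/j}\right\}. \tag{9}$$

For $j=2,3$, this follows from $\sigma_j^2\le\sigma_2\sigma_1\le100\lambda\sigma_1$.

Now let $j\ge4$ and suppose $\sigma_j\ge2\beta\sigma_1$. Apply Lemma 8 with $\tau=\sigma_j/2$. The number $t=2\sigma_1/\sigma_j$ lies in $[1,1/\beta]$, so Lemma 6 applies to both $p'$ and $q'$. It gives

$$A(p')^{1/2}O_1=\Sigma^{1/2}+\Delta_1,\qquad B(q')^{1/2}O_2=\Sigma^{1/2}+\Delta_2,\qquad\|\Delta_i\|_F^2\le\lambda t.$$

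The matrix $M'=(\Sigma^{1/2}+\Delta_1)^\top(\Sigma^{1/2}+\Delta_2)$ has the same nonzero singular values as $M(p',q')$. So its third singular value is at most $\sigma_j/2$.

Let $I_j$ consist of the first $j$ columns of the $r\times r$ identity. Put $S=\Sigma^{-1/2}I_j$ and $F_i=\Delta_iS$. Then $\|S\|_{\rm op}^2=1/\sigma_j$, and

$$\|F_i\|_F^2\le D:=2\lambda\sigma_1/\sigma_j^2.$$

The $j\times j$ matrix $S^\top M'S$ has third singular value at most $1/2$. It equals $I+R$, where

$$R=F_1^\top I_j+I_j^\top F_2+F_1^\top F_2.$$

On a subspace of dimension $j-2$ we have $|(I+R)\xi|\le|\xi|/2$, and hence $|R\xi|\ge|\xi|/2$. With (F2), this gives

$$\frac j4\le\frac{j-2}2\le\|R\|_*\le2\sqrt{jD}+D.$$

This forces $D\ge j/100$, which proves (9).

Summing (9) over $j$ and substituting $\lambda=25\beta L$,

$$L\le\sigma_1+2\beta d\sigma_1+2\sqrt{7500\,\beta L\sigma_1d}\le\sigma_1+15002\,\beta d\sigma_1+L/2.$$

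Since $\beta d\ge1$, the bounds on $L$ and $\lambda$ follow. Inserting the bound on $\lambda$ into (9) gives the bound on $\sigma_j$. None of these constants depends on $c_1$.

Choose $c_1$ so small that $\lambda\le10^{-4}\sigma_1$. Lemma 7 with $t=2$, together with $u_1,v_1\ge0$, shows that

$$\min\{\mathbb Eu_1,\mathbb Ev_1\}\ge(1-2e^{-2})(\sqrt{\sigma_1}-\sqrt{2\lambda})\ge0.7\sqrt{\sigma_1}.$$

Also $|\mathbb Eu_\perp|^2$ and $|\mathbb Ev_\perp|^2$ are at most $\sigma_2\le0.01\sigma_1$. Hence $\bar f=\langle\mathbb Eu,\mathbb Ev\rangle\ge0.48\sigma_1$. ∎

### B.3 Proof for the Upper Bound

*Proof of Theorem 5.* Write $L_w$ and $\bar f_w$ for the quantities of cell $w$. By (2), $\sum_w\omega_w\bar f_w=1$.

Put $N=(2d/\varepsilon)^{1/\beta}$ and discard the cells with $\omega_w<1/N$. At most $N$ cells remain. By (6), the mass discarded from $P$ is

$$\sum_{\omega_w<1/N}\omega_w\bar f_w\le N^{-\beta}\sum_w\omega_w^{1-\beta}L_w\le\varepsilon/2.$$

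In each remaining cell we choose a nonnegative matrix $h_w$, with $h_w=0$ if $L_w=0$. We set $\hat P(x,y)=\sum_w\omega_wp_w(x)q_w(y)h_w(x,y)$. With sums over the remaining cells,

$$\|P-\hat P\|_1\le\frac\varepsilon2+\sum_w\omega_w\,\mathbb E_{p_w\otimes q_w}|f-h_w|,\qquad\operatorname{rank}_+\hat P\le N\max_w\operatorname{rank}_+h_w. \tag{10}$$

**The square-root bound.** Take $\beta=c\varepsilon/\sqrt{d\log d}$ with $c$ small. If $\beta<1/d$, Lemma 12 applied to $f$ already gives an $\varepsilon$-approximation of nonnegative rank at most $(3/\varepsilon)^d\le(3/\varepsilon)^{1/\beta}$.

Otherwise (5) holds. In each cell take $h=u_1v_1$. By Lemma 9,

$$\mathbb E_{p\otimes q}|f-h|\le\Big(\sum_{j\ge2}\sigma_j^2\Big)^{1/2}\le C\beta\sqrt{d\log d}\;\bar f\le\varepsilon\bar f/2.$$

So (10) gives error at most $\varepsilon$ and $\log\operatorname{rank}_+\hat P\le\beta^{-1}\log(2d/\varepsilon)$. This is the first bound.

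**The high-accuracy bound.** Take $t=2\log(34d/\varepsilon)$ and $\beta=c_2(d^2t)^{-1/3}$ with $c_2$ small. If $\beta<1/d$, Lemma 12 again suffices, because $d\log(3/\varepsilon)\le t/\beta$.

Otherwise $t\le d$, $t\le1/\beta$, and (5) holds. Fix a cell. Lemma 9 gives

$$\lambda t\le Cc_2^2\,\sigma_1,\qquad\lambda tL\le Cc_2^3\,\sigma_1^2, \tag{11}$$

where $C$ does not depend on $c_2$. Also $\lambda t\le25L$.

Call $(x,y)$ *good* if

$$u_1,v_1\ge\sqrt{\sigma_1}-\sqrt{\lambda t},\qquad|u_\perp|,|v_\perp|\le6\sqrt L,\qquad|\langle u_\perp,v_\perp\rangle|\le11\sqrt{\lambda t}\,|v_\perp|.$$

By Lemma 7, each of these five conditions fails with probability at most $2e^{-t}$ under $p\otimes q$. For the last condition, fix $y$, take $Q=(0,v_\perp^\top)/|v_\perp|$, and use $\|Q\Sigma^{1/2}\|_F\le\sqrt{\sigma_2}\le10\sqrt\lambda$. By (11), if $c_2$ is small, every good pair has $f(x,y)\ge\sigma_1/2$.

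For independent standard Gaussian vectors $\xi_1,\dots,\xi_m$, define

$$f_\xi=u_1v_1+\frac1m\sum_{i=1}^m\langle u_\perp,\xi_i\rangle\langle v_\perp,\xi_i\rangle.$$

This matrix has rank at most $m+1$ and mean $f$. Averaging over $\xi$ and $(x,y)\sim p\otimes q$,

$$\mathbb Ef_\xi^2\le2\sigma_1^2+6\,\mathbb E|u_\perp|^2\,\mathbb E|v_\perp|^2\le9L^2.$$

Apply (F4) with $\eta=\sigma_1/(72L)\ge c/(\beta d)$ and $m=\lceil Ct(\beta d)^2\rceil=O(d^{2/3}t^{1/3})$. At each good pair, it gives $\Pr_\xi(f_\xi<0)\le2e^{-t}$. The overall probability that $f_\xi<0$ is thus at most $12e^{-t}$. By Cauchy–Schwarz, the negative part satisfies $\mathbb E(f_\xi)_-\le11Le^{-t/2}$.

Take $K=\lceil e^t\rceil$ independent copies of $f_\xi$. Approximate the positive part of each copy by Lemma 12 with accuracy $e^{-t/2}$, and let $h$ be the average of the results. The errors from sampling, from taking positive parts and from Lemma 12 add up to

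$$\mathbb E|f-h|\le3L/\sqrt K+11Le^{-t/2}+3Le^{-t/2}\le17Le^{-t/2}.$$

Fix copies for which $\mathbb E_{p\otimes q}|f-h|$ meets this bound. We have $\operatorname{rank}_+h\le K(3e^{t/2})^{m+1}$.

By (6), $\sum_w\omega_wL_w\le d$. So the error in (10) is at most $\varepsilon/2+17de^{-t/2}=\varepsilon$. Finally,

$$\log\operatorname{rank}_+\hat P\le t/\beta+Cmt=O(d^{2/3}t^{4/3}).\qquad∎$$

### B.4 Proof for the Lower Bound

Let $U$ be uniform on $\{-1,1\}^n$, and let $G=\langle x,y\rangle/\sqrt n$. Under $U\otimes U$, the odd moments of $G$ vanish, $\mathbb EG^2=1$ and $\mathbb EG^4\le3$. Hence, under $P(x,y)=2^{-n}T_d(y|x)$,

$$\mathbb E_PG=\tfrac45,\qquad\mathbb E_P\big(G-\tfrac45\big)^2\le\tfrac75-\tfrac{16}{25}=0.76. \tag{12}$$

We show that product distributions of high entropy cannot concentrate $G$ this much.

**Lemma 10 (Anti-Concentration).** *There is an absolute constant $K$ such that, for all distributions $p,q$ on the cube, the function $\psi=\min\{(G-\frac45)^2,K^2\}$ satisfies*

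$$\mathbb E_{p\otimes q}\psi\ge0.9-2\cdot10^4\,\frac{\mathrm{KL}(p\|U)+\mathrm{KL}(q\|U)}n.$$

*Proof.* For $y\sim q$, let $b_i=\mathbb E[y_i\mid y_1,\dots,y_{i-1}]$, and let $m(q)=\mathbb Ey=\mathbb Eb$. The chain rule and Pinsker's inequality give

$$|m(q)|^2\le\mathbb E|b|^2\le2\,\mathrm{KL}(q\|U). \tag{13}$$

*Step 1: splitting into sub-Gaussian parts.* Choose a finite mixture $p=\sum_w\omega_wp_w$ that minimizes

$$\sum_w\omega_w\big[4\,\mathrm{KL}(p_w\|U)-|m(p_w)|^2\big].$$

One exists by Lemma 11. By (13) and comparison with the trivial mixture, $\sum_w\omega_w\mathrm{KL}(p_w\|U)\le2\,\mathrm{KL}(p\|U)$.

Fix a part $p_w$ of positive weight, and let $p'\ll p_w$. For small $\delta$, write $p_w=\delta p'+(1-\delta)p''$. Then $\mathrm{KL}(p''\|p_w)$ and $|m(p'')-m(p_w)|^2$ are $O(\delta^2)$. By (F3), this split changes the objective by

$$\omega_w\delta\big[4\,\mathrm{KL}(p'\|p_w)-|m(p')-m(p_w)|^2\big]+O(\delta^2).$$

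The bracket is therefore nonnegative. Applying (F3) again, for every $\theta\in\mathbb R^n$,

$$\log\mathbb E_{p_w}e^{\langle\theta,x-m(p_w)\rangle}\le\max_{s\ge0}\big(|\theta|s-s^2/4\big)=|\theta|^2. \tag{14}$$

Split $q$ in the same way. By Markov's inequality and $\psi\ge0$, it suffices to prove $\mathbb E_{p\otimes q}\psi\ge0.9$ under two extra hypotheses: both $p$ and $q$ satisfy (14), and

$$\kappa:=\mathrm{KL}(p\|U)+\mathrm{KL}(q\|U)\le10^{-4}n.$$

*Step 2: moments of $G$.* Put $W=G-\mathbb EG$. Then

$$\sqrt n\,W=\langle x-m(p),y\rangle+\langle m(p),y-m(q)\rangle.$$

Applying (14) first to $x$ and then to $y$ gives $\mathbb Ee^{sW}\le e^{2s^2}$ for all real $s$. So $\mathbb EW^4\le C$.

Let $A$ be the covariance matrix of $x$. We have $A\preceq2I$ by (14), $A_{ii}\le1$, and $\operatorname{tr}A\ge n-2\kappa$ by (13). The two terms of $\sqrt n\,W$ are uncorrelated, so $n\,\mathbb EW^2\ge\mathbb E|A^{1/2}y|^2$.

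The coordinates of $y-b$ are martingale differences, with variances $1-\mathbb Eb_i^2$. Hence

$$\mathbb E|A^{1/2}(y-b)|^2\ge n-4\kappa,\qquad\mathbb E|A^{1/2}b|^2\le4\kappa.$$

The triangle inequality in $L_2$ now gives

$$\mathbb EW^2\ge\big(\sqrt{1-4\kappa/n}-2\sqrt{\kappa/n}\big)^2\ge0.95.$$

*Step 3: truncation.* We have $\psi=\min\{(W+h)^2,K^2\}$, where $h=\mathbb EG-\frac45$.

If $|h|\le K/2$, truncation occurs only when $|W|>K/2$. On that event $(W+h)^2\le4W^2$. So $\mathbb E\psi\ge\mathbb EW^2-16\,\mathbb EW^4/K^2$.

If $|h|>K/2$, then $\mathbb E\psi\ge(K/4)^2\Pr(|W|\le K/4)$.

Both bounds exceed $0.9$ when $K$ is a large absolute constant. ∎

*Proof of Theorem 2.* Let $\hat P$ be the law of $(x,y)$ under the model, and let $I=\max\{I(x;z),I(z;y)\}$. Given $z$, the pair has a product law $p_z\otimes q_z$.

The $x$-marginal of $\hat P$ is $U$. Its $y$-marginal $\hat q$ is within $\varepsilon_0$ of $U$. Fano's inequality, applied to a maximal coupling of $\hat q$ and $U$, gives $\mathrm{KL}(\hat q\|U)\le\varepsilon_0n+1$. Thus

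$$\mathbb E_z\big[\mathrm{KL}(p_z\|U)+\mathrm{KL}(q_z\|U)\big]\le2I+\varepsilon_0n+1.$$

Average Lemma 10 over $z$ and compare with (12):

$$0.9-2\cdot10^4\,\frac{2I+\varepsilon_0n+1}n\le\mathbb E_{\hat P}\psi\le0.76+K^2\varepsilon_0.$$

Take $\varepsilon_0=0.04/(K^2+2\cdot10^4)$. Then $2I+1\ge5\cdot10^{-6}\,n$, which proves the theorem for large $d$. ∎

### B.5 Proof for the Consequences

*Proof of Theorem 3.* Write $k_z=k(z,\cdot)$, $\tau=\int k(z,z)\,d\mu\le1$ and $S=\int k_z\otimes k_z\,d\mu$. Draw $z_1,\dots,z_N$ independently from the distribution $k(z,z)\,d\mu/\tau$, and put

$$\hat S=\frac\tau N\sum_{i=1}^N\frac{k_{z_i}\otimes k_{z_i}}{k(z_i,z_i)}.$$

Then $\mathbb E\hat S=S$ and $\mathbb E\|\hat S-S\|_{\rm HS}^2\le1/N$. Fix a sample with $\|\hat S-S\|_{\rm op}\le N^{-1/2}$. Define the nonnegative measures

$$\tilde T(\cdot|x)=\frac\tau N\sum_{i=1}^N\frac{p(z_i|x)}{k(z_i,z_i)}\,p(\cdot|z_i).$$

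For $\|g\|_\infty\le1$, let $w_g(z)=\int g(y)\,p(dy|z)$. The reproducing property gives, for every $x$,

$$\Big|\int g\,d\tilde T(\cdot|x)-\int g\,dT(\cdot|x)\Big|=\big|\langle p(\cdot|x),(\hat S-S)w_g\rangle_{\mathcal H_k}\big|\le\Gamma/\sqrt N,$$

where $T$ denotes the operator $\hat T$ of the given model. Normalizing $\tilde T(\cdot|x)$ at most doubles its distance from $T(\cdot|x)$. This proves the first claim.

For the converse, replace each of the $N$ latent states by an interval of length $N$. Take the intervals disjoint, and let $\mu$ be Lebesgue measure on their union. Let $k(z,z')=N^{-2}$ if $z,z'$ lie in the same interval, and $0$ otherwise. Then $\int k(z,z)\,d\mu=1$.

A function with value $g_i$ on interval $i$ has squared norm $N^2\sum_ig_i^2$. The encoder density has values $p(i|x)/N$, so its norm is at most 1. Each $w_g$ has values in $[-1,1]$, so its norm is at most $N^{3/2}$. ∎

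*Proof of Corollary 4.* Part 1 follows from (1) and Theorem 1 at accuracy $\varepsilon(1-\gamma)^2$. Part 3 follows from Theorem 2 and the inequalities of Pinsker and Jensen.

For Part 2, choose a basis of the row space among the measures $T(\cdot|x)$ whose determinant is at least half of the supremum, in absolute value. By Cramer's rule, every $T(\cdot|x)$ has coefficients in $[-2,2]$ in this basis. Hence $T(\cdot|x)\le2d\,\nu$, where $\nu$ is the average of the basis.

Take $\hat T$ from Theorem 1 at accuracy $\eta$. Add one latent state to form $\tilde T=(1-\eta)\hat T+\eta\nu$. At each $x$ we have $\|T-\tilde T\|_1\le3\eta$ and $dT/d\tilde T\le2d/\eta$. Since $s\log s\le(s-1)(1+\log s)$ for $s\ge1$,

$$\mathrm{KL}\big(T(\cdot|x)\,\|\,\tilde T(\cdot|x)\big)\le\tfrac32\eta\big(1+\log(2d/\eta)\big).$$

Choose $\eta=c\varepsilon/\log(d/\varepsilon)$ and use the exact posterior. ∎

## C Auxiliary Lemmas

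**Lemma 11 (Existence of Minimizers).** *Let $\Omega\subset\mathbb R^D$ be compact, let $F:\Omega\to[0,\infty)$ be continuous, and let $0\le\beta<1$. Among the finite convex combinations $\sum_w\omega_w\zeta_w$ of points of $\Omega$ that equal a given $\zeta\in\Omega$, one minimizes $\sum_w\omega_w^{1-\beta}F(\zeta_w)$.*

*Proof.* For fixed points $\zeta_w$, the feasible weights form a polytope, on which the objective is concave. So some vertex is optimal, and a vertex has at most $D+1$ nonzero weights. The feasible combinations with $D+1$ terms, zero weights allowed, form a compact set on which the objective is continuous. ∎

**Lemma 12 (Covering).** *Let $g$ be a real matrix of rank at most $r$, let $p,q$ be distributions, and let $\eta\le1$. There is a nonnegative matrix $h$ with $\operatorname{rank}_+h\le(3/\eta)^r$ and*

$$\mathbb E_{p\otimes q}|g_+-h|\le\eta\,\mathbb E_{p\otimes q}|g|.$$

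*Proof.* By (F1), the unit sphere of the row space of $g$ in $L_1(q)$ has an $\eta$-net of size at most $(3/\eta)^r$. Replace each nonzero row by its norm times the positive part of the net point nearest to its normalization. Taking positive parts does not increase distances. ∎

**Lemma 13 (From Matrices to Operators).** *Let $\varepsilon\le1/2$. Suppose every finite joint distribution of rank at most $d$ is within $\varepsilon$ of a matrix of nonnegative rank at most $N$. Then*

$$N(d,6\varepsilon)\le\big(1+d\log_2(3/\varepsilon)\big)N.$$

*Proof.* Let $T$ have rank at most $d$. By (F1), there are points $x_1,\dots,x_m$, with $m\le(3/\varepsilon)^d$, whose measures $T(\cdot|x_i)$ form an $\varepsilon$-net of all the measures $T(\cdot|x)$.

Let $\nu$ be the average of these $m$ measures. Choose a finite partition of $\mathcal S$ such that each of their densities is within $\varepsilon$, in $L_1(\nu)$, of its conditional expectation on the partition. The probabilities of the parts form a finite stochastic matrix of rank at most $d$.

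Take any nonempty set of rows of this matrix, weighted uniformly, and apply the hypothesis. We obtain at most $N$ distributions whose cone is within $\varepsilon$ of those rows on average. At least half of the rows are within $2\varepsilon$ of the cone. After normalization, they are within $4\varepsilon$ of the convex hull.

Remove these rows and repeat. After at most $1+\log_2m$ rounds, no row remains.

Use all the distributions found as decoders, lifted to $\mathcal S$ by sampling from $\nu$ within each part. Encode $x$ by the convex weights of its nearest net point. The error is at most $\varepsilon+\varepsilon+4\varepsilon$. ∎
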